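# When Does Knowing the Erasure Help? The Equality Sets of Input-Constrained Erasure Channels over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memoryless erasure channel with feedback and an irreducible finite-type input constraint is considered. Sabag, Permuter and Kashyap proved that, under the $(1,\infty)$-RLL constraint, revealing each erasure to the encoder just before it occurs never increases the capacity. We determine how far this extends to constraints over a fixed, sufficiently large alphabet. The sets of erasure probabilities on which the two capacities can coincide are exactly the effectively closed subsets of $[0,1]$ that contain $0$ and $1$. Hence, over such an alphabet, equality is undecidable at every fixed erasure probability in $(0,1)$, although both capacities can be computed to any precision. The same construction gives a constraint whose feedback capacity has no finite-parameter formula, and one whose feedback capacity is elementary but is attained by no finite-state input policy. The binary case is not settled.

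## I. Introduction

An encoder with feedback learns of an erasure after it has chosen the erased symbol. If the input is constrained, that symbol conveys nothing and may still restrict the symbols that follow. One therefore expects a gain from learning of the erasure one step earlier.

Sabag, Permuter and Kashyap [1] found no such gain for the binary erasure channel in which consecutive ones are forbidden. The feedback capacity $C^{\rm fb}_\epsilon$ and the capacity $C^{\rm nc}_\epsilon$ with the earlier knowledge, which they call non-causal, satisfy
$$C^{\rm fb}_\epsilon=C^{\rm nc}_\epsilon=\max_{0\le p\le 1/2}\frac{H_b(p)}{p+\frac1{1-\epsilon}} .\tag{1}$$
Their optimal policy has three states, and they suggest that other constraints may have capacity expressions of a common form.

Peled, Sabag and Permuter [2] extended the equality to all $(0,k)$ runlength-limited (RLL) constraints and showed that it can fail for $(2,\infty)$ and $(1,2)$. Rameshwar and Kashyap [3] found the feedback capacity for every $(d,\infty)$ constraint. For $d=2$ they showed that equality holds when $\epsilon\le 1-1/(2\log_2\frac32)$. They also asked whether finite-memory input distributions achieve the feedback capacity of every input-constrained memoryless channel.

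We study the whole class of irreducible finite-type constraints, as Li and Han [4] did without feedback. Over a large enough alphabet, we characterize the possible sets $\{\epsilon:C^{\rm fb}_\epsilon=C^{\rm nc}_\epsilon\}$. They include $\{0,1\}$, the set $\{0,1,\frac12,\frac13,\dots\}$ and the Cantor set. We also show that neither a formula like (1) nor an optimal finite-state policy need exist. The latter answers the question of [3] negatively, for large alphabets.

The closest negative results concern channels with memory. Elkouss and Pérez-García [6] embed a probabilistic automaton in the channel law. Non-computability and obstacles to finite-letter formulas appear in [7]–[9], and Majumdar [10] reports the undecidability of exact feedback-capacity thresholds for unifilar channels. Here the channel is the memoryless erasure channel, whose only randomness is seen by both terminals. All that we may choose is a list of forbidden words.

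The proof rests on one observation. A feedback encoder sends the same symbol whether or not it is about to be erased, so the optimal output law also fixes the marginals of the *erased* symbols. Our constraint turns these marginals into a linear recursion that runs during long stretches of erasures. A non-causal encoder is not bound by this recursion.

Three ideas are borrowed. Matching a prescribed output law is undecidable for Markov decision processes [11], which suggested our approach. Storing a linear recursion in a small perturbation of a uniform law goes back to Turakainen [12]. Test distributions on the output are a standard converse tool; see [13]. The only external results used, apart from standard ones, are those of Matiyasevich [14] and Wilkie [15].

Section II defines the problem and Section III states the results. Section IV constructs the constraint. Sections V and VI treat its non-causal and feedback capacities. Section VII derives the characterization, and Section VIII concludes.

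## II. Notation and Problem Definition

Logarithms are binary, $H_b$ is the binary entropy, $\bar\epsilon=1-\epsilon$, and $\mathbb N=\{0,1,\dots\}$. The input alphabet $\mathcal X$ is finite. The erasure indicators $\theta_i$ are i.i.d. $\mathrm{Ber}(\epsilon)$. The output is $Y_i={?}$ if $\theta_i=1$ and $Y_i=X_i$ otherwise.

**Definition 1.** A *constraint* is an infinite set $\mathcal S$ of finite words over $\mathcal X$, closed under taking subwords, with two properties.

- *Finite type:* for some $\mu\geq1$, if $uv,vw\in\mathcal S$ and $|v|\ge\mu$, then $uvw\in\mathcal S$. Thus $\mathcal S$ is specified by its forbidden words of length at most $\mu+1$.
- *Irreducibility:* for all $u,w\in\mathcal S$ there is a $v$ with $uvw\in\mathcal S$.

A feedback encoder chooses $X_i$ from the message and $Y^{i-1}$. A non-causal encoder, as in [1], also knows $\theta_i$, but no later indicator. The input word must always lie in $\mathcal S$. The capacities for vanishing average error are $C^{\rm fb}_\epsilon\le C^{\rm nc}_\epsilon$, and the *equality set* is
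$$\mathcal E(\mathcal S)=\{\epsilon\in[0,1]:C^{\rm fb}_\epsilon=C^{\rm nc}_\epsilon\}.$$

Let $\mathcal V$ be the set of words in $\mathcal S$ of length $\mu$. A *strategy* from $s\in\mathcal V$ chooses $x_i$ as a function of $\theta^{i-1}$ (feedback) or $\theta^i$ (non-causal), so that $sx^n\in\mathcal S$ always. A *policy* is a random strategy independent of the erasures. Equivalently, it chooses the inputs by successive random draws. In either setting, put
$$c_n(s)=\max_{\text{policies from }s}\ H(Y^n)-nH_b(\epsilon).$$

**Lemma 1.** From the forbidden words of $\mathcal S$ one can compute a constant $\kappa$ such that, in either setting, $|nC_\epsilon-c_n(s)|\le\kappa$ for all $n$, $s$ and $\epsilon$.

The proof is a standard block argument and is given in the Appendix.

**Definition 2.** A set $E\subseteq[0,1]$ is *effectively closed* if some algorithm lists open intervals with rational endpoints whose union meets $[0,1]$ exactly in $[0,1]\setminus E$.

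## III. Main Results

**Theorem 1.** There is an absolute constant $q_0$ such that, if $|\mathcal X|\ge q_0$, the following are equivalent for $E\subseteq[0,1]$:

1. $E=\mathcal E(\mathcal S)$ for some constraint $\mathcal S$ over $\mathcal X$.
2. $E$ is effectively closed and contains $0$ and $1$.

The constraint can be computed from an algorithm describing $E$. The implication from 1 to 2 holds for every alphabet.

**Corollary 1.** Let $|\mathcal X|\ge q_0$. For each fixed $\epsilon\in(0,1)$, no algorithm decides from the forbidden words whether $C^{\rm fb}_\epsilon=C^{\rm nc}_\epsilon$. There is also a single constraint for which no algorithm decides this from a rational $\epsilon$.

A feedback policy is *finite-state* if it has a finite memory, draws each input according to the memory content, and then updates the memory, possibly at random, from its content, the input and the output. Its kernels are time-invariant, with arbitrary real entries. This covers the optimal policies of [1]–[3] and all input distributions on finite $Q$-graphs [5].

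**Theorem 2.** There is a constraint, over a large finite alphabet, with $\mathcal E(\mathcal S)=[0,1]$ such that, for every $\epsilon\in(0,1)$, every finite-state feedback policy has directed information rate
$$\limsup_{n\to\infty}\tfrac1nH(Y^n)-H_b(\epsilon)<C^{\rm fb}_\epsilon .$$

Both theorems come from the following construction.

**Theorem 3.** Let $m\ge1$, and let $F(p_0,\dots,p_m;t)$ be an integer polynomial of degree at most two in $t$, with $F(p_0,0,\dots,0;t)\equiv0$. For each $e\in\mathbb N$ one can compute a constraint $\mathcal S_{F,e}$, over an alphabet depending only on $F$, with the following properties for $0<\epsilon<1$ and $t=2^{\bar\epsilon}$.

1. For a real polynomial $R$ and a constant $c$,
$$C^{\rm nc}_\epsilon=R(\epsilon)+c\,\bar\epsilon\log(1+t+t^2).\tag{2}$$
2. $C^{\rm fb}_\epsilon=C^{\rm nc}_\epsilon$ if and only if
$$F(e,p_1,\dots,p_m;t)\ge0\quad\text{for all }p_1,\dots,p_m\in\mathbb N.\tag{3}$$

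For example, take $e=0$ and
$$F=p_1\big(p_1(t-1)-1\big)\big((p_1+1)(t-1)-1\big).\tag{4}$$
Condition (3) fails exactly when $t-1$ lies strictly between the reciprocals of two consecutive positive integers. So, within $(0,1)$, knowing the erasure is useless at the points $\epsilon=1-\log(1+1/k)$, $k\ge2$, and useful everywhere else.

A *finite-parameter formula* is a finite expression built from $\epsilon$, real constants, arithmetic, $\exp$, $\log$, and suprema or infima over finitely many real variables restricted by finitely many equations and inequalities of the same kind. The capacity expressions in [1]–[3] are of this kind.

**Corollary 2.** For the constraint given by (4), no finite-parameter formula equals $C^{\rm fb}_\epsilon$ on $(0,1)$.

## IV. Construction of the Constraint

Fix $F$ and $e$. Throughout Sections IV–VI, $0<\epsilon<1$, $t=2^{\bar\epsilon}$, and
$$\lambda_h=\frac{t^h}{1+t+t^2},\qquad h=0,1,2.$$
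The constraint itself will not depend on $\epsilon$.

### A. From the polynomial to linear tests

Write $F(\mathbf p;t)=\sum_{h,\nu}f_{h,\nu}t^h\mathbf p^\nu$, where $\mathbf p^\nu$ runs over all monomials in $p_0,\dots,p_m$ of degree at most $\deg F$. Let $d$ be the number of pairs $(h,\nu)$, and define $v(\mathbf p)=\frac19(\lambda_h\mathbf p^\nu)_{h,\nu}\in\mathbb R^d$. Then
$$f\cdot v(\mathbf p)=\frac{F(\mathbf p;t)}{9(1+t+t^2)}.\tag{5}$$

Let $\phi_0$ add one to $p_0$. For $1\le\ell\le m$, let $\phi_\ell$ add one to $p_\ell$ and set $p_0$ to zero. Expanding monomials gives integer matrices $M_\ell$, independent of $t$, with $M_\ell v(\mathbf p)=v(\phi_\ell\mathbf p)$. Let $\Lambda$ be a positive integer bounding all their absolute row sums.

Put $G=\{-1,0,1\}^d$. The symbol $\oplus$ denotes addition in $G$ modulo $3$. Means and linear forms are taken over the reals.

A *mode* is an element of $\{\mathrm{reset},0,1,\dots,m\}$. A *test* is one of the following forms $\psi(\sigma,\sigma')$ on $G\times G$, where $j$ runs over the $d$ coordinates and both signs are used.

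| Test $\psi(\sigma,\sigma')$ | Active in modes | Threshold when active |
|---|---|---|
| $\pm\sigma'_j$ | reset | $\pm\frac19\mathbf 1\{j=(h,0)\}$ |
| $\pm(\Lambda\sigma'-M_\ell\sigma)_j$, for $0\le\ell\le m$ | $\ell$ | $0$ |
| $-f\cdot\sigma$ | $1,\dots,m$ | $0$ |

Let $K$ be a positive integer bounding every $|\psi|$. An inactive test has threshold $K$. Denote the threshold in mode $\ell$ by $\tau_\psi(\ell,h)$, and put $\tau_\psi(\ell)=\sum_h\lambda_h\tau_\psi(\ell,h)$.

By the table, a random pair $(\sigma,\sigma')$ satisfies $\mathbb E\psi\le\tau_\psi(\ell)$ for all tests if and only if
$$\begin{aligned}
&\mathbb E\sigma'=v(\mathbf 0)&&\text{for }\ell=\mathrm{reset},\\
&\mathbb E\sigma'=\Lambda^{-1}M_0\,\mathbb E\sigma&&\text{for }\ell=0,\\
&\mathbb E\sigma'=\Lambda^{-1}M_\ell\,\mathbb E\sigma\ \text{ and }\ f\cdot\mathbb E\sigma\ge0&&\text{for }\ell\ge1.
\end{aligned}\tag{6}$$

### B. Core frames

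Time is divided into *frames* of $L$ slots. Every $(e+1)$th frame is a *checking* frame, and the others are *counting* frames. Each input symbol contains a *core letter*. The slots of a frame and their core letters are, in order:

1. $m-1$ *selector* slots, each with a single possible letter.
2. For each test $\psi$, a *counter* of $4K$ slots. Each letter consists of a bit and a tag $h\in\{0,1,2\}$. Let $n_\psi$ be the number of ones among these bits.
3. Two *register* slots, with letters $a=(i,u)$ and $b=(j,u')$ in $\{0,1,2\}\times G$. We call $i$ and $j$ the *ranks*.

The pair $(a,b)$ is the *ending*. It is *open* if $i<j$ and *closed* if $i=j$. The *state* of the ending, and of its frame, is
$$u'\ \text{ if }i=j=0,\qquad u\oplus u'\ \text{ if }i=j=1,\qquad u\ \text{ if }i=j=2,\qquad *\ \text{ if }i\ne j.$$
An element $\sigma\in G$ is *compatible* with the two states $\sigma$ and $*$.

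**Core rule.** A frame may follow a frame of state $\xi$ if its ending is open. It may also follow if its ending is closed, with state $\sigma'$, and some $\sigma$ compatible with $\xi$ satisfies
$$n_\psi\ge2K+\psi(\sigma,\sigma')\quad\text{for every test }\psi.\tag{7}$$
No other frame may follow.

The right side of (7) lies in $[K,3K]$. The rule stays satisfied if bits are raised to one or if $\xi$ is replaced by $*$.

The *default* letters are $(1,0)$ in a counter slot, $a_0=(0,\mathbf 0)$ in the first register slot and $b_0=(2,\mathbf 0)$ in the second. We will use the following fact:
$$\text{if }(a,b)\text{ is a legal ending, then so are }(a_0,b)\text{ and }(a,b_0).\tag{8}$$
Indeed, each of these is either open or closed with the same state as $(a,b)$.

The *core output* of a frame records its erasures and its received core letters. To *fill* it is to replace each erasure by the default letter. Its *nominal state* is the state of the filled frame.

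A nominal state in $G$ is the true state. To see this, note that a filled ending is closed in only three cases: both letters were received, or $b$ was received with rank $0$, or $a$ was received with rank $2$. In each case the received letters determine the state.

### C. The target law

A frame is *silent* if all its counter and register slots are erased. The mode of a frame is defined from the erasures:

- It is reset if the previous frame is not silent.
- Otherwise, it is $0$ in a counting frame, and one plus the number of unerased selector slots in a checking frame.

Given the core outputs up to the end of the counters, call an ending *admissible* if it obeys the core rule with the filled counters and the nominal state of the previous frame. A first register letter $a$ is admissible if $(a,b_0)$ is. A second letter $b$ is admissible if $(\hat a,b)$ is, where $\hat a$ is the filled first letter.

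We now define a law $\pi$ for the letter in each slot, given the earlier core outputs of this frame and the previous one.

- In a counter slot of test $\psi$, in mode $\ell$, the tag is $h$ with probability $\lambda_h$. Given $h$, the bit is one with probability $\frac12+\frac{\tau_\psi(\ell,h)}{4K}\in[\frac14,\frac34]$.
- In a register slot, if all earlier counter and register slots of the frame were erased, $\pi$ is uniform. Every letter is then admissible, because all filled bits are one.
- In any other register slot, each admissible non-default letter has probability $\eta$, and the default letter has the remaining probability.

The constants are
$$\gamma_0=\tfrac14\,6^{-d},\qquad\gamma=\gamma_0\,6^{-d}\,24^{-L},\qquad\eta=\frac{\gamma}{4\cdot3^{d+1}}.\tag{9}$$

By the monotonicity of the core rule, the ending actually sent is always admissible. By (8), every received register letter is then admissible. Hence **every received letter has positive probability under $\pi$**, whichever legal encoder is used.

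### D. Pads

We next attach extra components to the symbols, so that $\pi$ becomes the optimal law.

For consecutive core outputs $z',z$, let $W(z',z)$ be a product with one factor for each unerased slot of $z$:

- A selector slot contributes $1$.
- A counter slot with tag $h$ contributes the probability under $\pi$ of its bit given $h$. This is multiplied by $2^h$ if the next slot is unerased.
- A register slot contributes the probability of its letter under $\pi$, or $1$ if that probability is zero.

This definition applies to every pair of words of core letters and erasures, whether or not the pair can occur. The weight $W$ is positive, rational and independent of $\epsilon$. It equals $1$ when $z$ is entirely erased. It also depends on whether the later frame is a checking or a counting frame, which we omit from the notation.

For a set $T$ of positions in the two frames and core letters $w_T$, let $W(w_T)$ be the weight of the pair that shows $w_T$ and is erased elsewhere. Define
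$$\omega_T(w_T)=\prod_{T'\subseteq T}W(w_{T'})^{(-1)^{|T\setminus T'|}}.$$
Let $\mathcal T$ be the family of sets that meet the later frame. Since $\omega_T=1$ for $T\notin\mathcal T$, Möbius inversion gives
$$W(w_U)=\prod_{T\in\mathcal T,\ T\subseteq U}\omega_T(w_T).\tag{10}$$
Choose positive integers $B,N$ such that every value of $k_T=B\omega_T$, for both kinds of frame, lies in $\{1,\dots,N\}$.

For each pair of consecutive frames and each $T\in\mathcal T$, put a separate *pad* from $\mathbb Z_N$ in every position of $T$.

**Pad rule.** The sum of these $|T|$ pads modulo $N$ lies in $\{0,\dots,k_T(w_T)-1\}$.

An input symbol consists of the kind of its frame, its slot number, its core letter and its pads. This alphabet depends only on $F$. Let $\mathcal S_{F,e}$ be the set of subwords of bi-infinite frame sequences that follow the schedule of checking frames and obey both rules.

**Lemma 2.** $\mathcal S_{F,e}$ is a constraint with $\mu=(e+2)L$, and its forbidden words are computable from $F$ and $e$.

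*Proof.* Open frames with zero pads form a legal sequence, so the set is infinite. A word of length $\mu$ contains a whole checking frame, and two legal sequences that share a checking frame can be spliced there. This gives finite type. The sequences are the paths of an explicit finite graph, which gives computability.

To join the left part of one legal sequence to the right part of another, insert a positive number of open frames so that the schedules agree. The core rule holds, because an open frame may follow any state and has state $*$. A pad rule involving an inserted position is met by choosing the pad there. Every other pad rule held in one of the original sequences. ∎

## V. Non-causal Capacity

Start from a word $s\in\mathcal V$ that ends at a frame boundary, and regard its last frame as fully received. Let $\mathbf Y_k$ be the output of the $k$th new frame, including the pads.

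Let $U$ be the set of unerased positions in two consecutive frames. Fix their core outputs $z',z$ and the received pads of the earlier frame. We count the values of the received pads of the later frame that satisfy the pad rules with $T\subseteq U$.

These rules involve disjoint sets of pads, and each involves a pad of the later frame. Each therefore retains a fraction $k_T/N$ of the values. By (10), the count is
$$\Gamma(U)\,W(z',z),\qquad\Gamma(U)=N^{J(U)}\,(B/N)^{|\{T\in\mathcal T:\,T\subseteq U\}|},\tag{11}$$
where $J(U)$ is the number of received pads in the later frame.

Define a kernel $Q(\mathbf y\mid\mathbf y')$ as follows. Erasures are i.i.d. $\mathrm{Ber}(\epsilon)$, each unerased core letter is drawn from $\pi$, and the received pads are uniform over the values counted in (11). Let $Q^n$ be the resulting law of $n$ frames. With $L_c$ the number of counter slots in a frame, put
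$$\rho=\frac1L\Big(\mathbb E\log\Gamma(U)+L_c\,\bar\epsilon\log(1+t+t^2)\Big).$$
The expectation is over i.i.d. erasures in $2L$ positions, so $\rho$ has the form (2).

**Lemma 3.** Every non-causal policy satisfies
$$H(\mathbf Y^n)-nLH_b(\epsilon)=nL\rho-D(P_{\mathbf Y^n}\|Q^n)+O(1),\tag{12}$$
with an error term bounded independently of $n$ and the policy.

*Proof.* Every possible output has positive probability under $Q$. In the ratio of $W$ to the product of the probabilities under $\pi$, only the tag factors remain. Since $\log t=\bar\epsilon$, equation (11) gives
$$\begin{aligned}-\log Q(\mathbf Y_k\mid\mathbf Y_{k-1})={}&-\log\Pr(\text{erasure pattern of frame }k)+\log\Gamma(U)\\&+\sum_i(1-\theta_i)\Big[\log(1+t+t^2)+h_i(1-\theta_{i+1}-\bar\epsilon)\Big],\end{aligned}$$
where $i$ runs over the counter slots and $h_i$ is the tag.

Even for a non-causal policy, $\theta_{i+1}$ is independent of $(\theta_i,h_i)$. Hence the expectation is $LH_b(\epsilon)+L\rho$ for $k\ge2$, and it is bounded for $k=1$. Sum over $k$ and use $H=\mathbb E[-\log Q^n]-D$. ∎

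Say that a method of choosing core letters *matches* $\pi$ if it obeys the core rule and each received letter has law $\pi$ given the past core outputs.

**Lemma 4.** If a feedback or non-causal method matches $\pi$, then the corresponding capacity equals $\rho$.

*Proof.* In each pad rule, draw all pads but the last independently and uniformly. Choose the last so that the sum is uniform over its allowed values. This is possible because $w_T$ is known by then.

Condition on all core letters and erasures. Pads belonging to different rules are independent. If a position of a rule is erased or not yet sent, its newly received pads are independent and uniform. Otherwise they are uniform over the solutions of the rule. This conditional law depends only on the core outputs and is the one prescribed by $Q$.

The output law is therefore $Q^n$. Lemmas 1 and 3 complete the proof. ∎

A non-causal encoder can match $\pi$. It sends the default letter in each slot about to be erased and draws from $\pi$ in the others. Its frames equal their filled outputs, so admissibility gives the core rule. Thus $C^{\rm nc}_\epsilon=\rho$, which proves part 1 of Theorem 3.

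## VI. Feedback Capacity

A run of silent frames that follows a non-silent frame has modes $\mathrm{reset},\ell_2,\ell_3,\dots$. Associate with it the points
$$\mathbf p^{(1)}=\mathbf 0,\qquad\mathbf p^{(k)}=\phi_{\ell_k}\mathbf p^{(k-1)}.$$

### A. Necessity of the polynomial condition

Fix a place in the schedule, a non-silent frame output $\mathbf y'$, and an integer $r$. A *continuation* is a random pair, independent of future erasures, consisting of a frame consistent with $\mathbf y'$ and a legal feedback strategy for the next $r$ frames. It is *exact* if its outputs have the law given by $r$ steps of $Q$ from $\mathbf y'$.

**Lemma 5.** Run an exact continuation with a fixed erasure pattern that makes all $r$ frames silent. Then all endings are closed almost surely, and their states satisfy
$$\mathbb E\sigma_k=\Lambda^{1-k}v(\mathbf p^{(k)}).\tag{13}$$
In a checking frame $k\ge2$, the slack in (7) for the test $-f\cdot\sigma$ is nonnegative, and its mean is a positive multiple of $F(\mathbf p^{(k-1)};t)$.

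*Proof.* Consider a counter or register slot. Let the erasures follow the fixed pattern before this slot, and leave the slot unerased. This event has positive probability and is independent of the continuation. It also determines the earlier core outputs, because selector slots have only one letter. By exactness, the letter in the slot has law $\pi$.

A feedback strategy sends the same letter when the slot is erased. So under the fixed pattern, every core letter has marginal law $\pi$.

In each frame the two ranks are thus uniform. They also satisfy $i\le j$, so they are equal almost surely. Let $\sigma_0$ be a witness for (7) in the first frame. Taking expectations in (7), with $\ell_1=\mathrm{reset}$, gives
$$2K+\mathbb E\psi(\sigma_{k-1},\sigma_k)\le\mathbb E n_\psi=2K+\tau_\psi(\ell_k).$$
Now (6) and induction give (13). In a checking frame $k\ge2$, the slack is $n_\psi-2K+f\cdot\sigma_{k-1}$. Its mean is $f\cdot\mathbb E\sigma_{k-1}$, and (5) applies. ∎

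**Lemma 6.** Fix $r$. For each place in the schedule and each non-silent output, fix a finite family of continuations of which no mixture is exact. Then there is a $\delta>0$ with the following property. If, given any output history ending in a non-silent frame, a feedback policy continues as a mixture from the corresponding family, then
$$D(P_{\mathbf Y^n}\|Q^n)\ge\bar\epsilon\,\delta\lfloor n/r\rfloor.$$

*Proof.* The output laws of the mixtures form finitely many compact sets, each of which misses its target law. By Pinsker's inequality, their divergences from the targets are at least some $\delta>0$. Apply the chain rule to successive groups of $r$ frames. The frame before each group is non-silent with probability at least $\bar\epsilon$. ∎

Suppose that (3) fails at $(p_1,\dots,p_m)$. This vector is nonzero by the assumption on $F$. Take
$$r=1+(e+1)(1+p_1+\dots+p_m).$$
Choose a silent pattern in which the first $p_1+\dots+p_m$ checking frames after frame $1$ have mode $\ell$ exactly $p_\ell$ times, for each $\ell\ge1$. At the next checking frame $k$, we have $k\le r$ and $\mathbf p^{(k-1)}=(e,p_1,\dots,p_m)$.

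For an exact continuation, Lemma 5 would now give a nonnegative variable with negative mean. So no continuation is exact. Apply Lemma 6 to the families of all deterministic continuations. With Lemmas 1 and 3, this yields
$$C^{\rm fb}_\epsilon\le\rho-\frac{\bar\epsilon\delta}{rL}<C^{\rm nc}_\epsilon .$$

### B. A capacity-achieving encoding procedure

Now assume (3). We construct a feedback method that matches $\pi$. Unless stated otherwise, probabilities are conditioned on the core outputs so far, which the encoder knows.

After each frame, including the initial one, the encoder selects a *working state* $\sigma\in G$. This is the true state if the ending was closed, and a fresh uniform element if it was open. The working state can always serve as the witness in (7). We maintain two invariants at frame boundaries.

- **(I1)** Every element compatible with the nominal state is the working state with probability at least $\gamma_0$.
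- **(I2)** After the $k$th frame of a run of silent frames, the working state has mean $\Lambda^{1-k}v(\mathbf p^{(k)})$.

Both hold initially.

**The plan.** After the selector slots, the mode $\ell$ is known. Let $v'=v(\mathbf 0)$ in reset mode, and $v'=\Lambda^{-1}M_\ell\mathbb E\sigma$ otherwise. By (I2) and the choice of $\Lambda$, we have $\|v'\|_\infty\le\frac19$.

If $\ell\ge1$, the point in (I2) has either $p_0=e$ or $p_1=\dots=p_m=0$. In both cases $f\cdot\mathbb E\sigma\ge0$.

Independently of $\sigma$, draw a closed ending $((i,u),(i,u'))$ with state $\sigma'$ as follows. Let $i$ and $u$ be independent and uniform. If $i\ne1$, let $u'$ be independent and uniform. If $i=1$, draw $\sigma'$ independently of $u$, with independent coordinates satisfying
$$\Pr(\sigma'_j=x)=\tfrac13+\tfrac32\,x\,v'_j\ \ge\ \tfrac16,\qquad x\in\{-1,0,1\},$$
and solve $u\oplus u'=\sigma'$ for $u'$.

Each planned register letter is uniform. The planned state has mean $v'$ and takes each value with probability at least $6^{-d}$. By (6), $\mathbb E\psi(\sigma,\sigma')\le\tau_\psi(\ell)$ for every test.

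For each counter, independently choose a uniformly random set of $2K+\psi(\sigma,\sigma')$ slots, and plan ones there. A given slot is chosen with probability $\alpha=\frac12+\frac{\mathbb E\psi}{4K}$, while its target probability is $\beta=\frac12+\frac{\tau_\psi(\ell)}{4K}$. These satisfy $\frac14\le\alpha\le\beta\le\frac34$. Plan a one in each remaining slot independently with probability
$$\frac{\beta-\alpha}{1-\alpha}\le\frac23 .$$
Finally, draw each tag from its conditional law under $\pi$ given its bit. The planned frame is legal, and each planned letter has the law that $\pi$ prescribes when the earlier counter and register slots are erased.

**Transmission.** The encoder follows the plan up to and including the first unerased counter or register slot. It then draws any remaining counter letters independently from $\pi$. Up to the end of the counters, this matches $\pi$.

Call an ending *available* if it legally completes the core letters actually sent.

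**Lemma 7.** If some counter slot is unerased, then at the end of the counters each admissible ending is available with probability at least $\gamma$.

*Proof.* Open endings are always available. Consider an admissible closed ending with state $\sigma^+$, and let $\sigma^-$ be a witness to its admissibility.

In each counter, select a set $R_\psi$ of $2K+\psi(\sigma^-,\sigma^+)\ge1$ slots whose filled bits are one. If the first unerased counter slot of the frame shows a one, include it in the set of its counter.

Condition only on the core outputs of earlier frames and on the erasure pattern so far. Consider the event that:

- the working state is $\sigma^-$ and the planned state is $\sigma^+$;
- the planned ones are exactly the sets $R_\psi$;
- every bit after the first unerased counter slot equals its filled value.

By (I1), this event has probability at least $\gamma_0\,6^{-d}\,2^{-L}3^{-L}4^{-L}=\gamma$. On it, the received bits are the observed ones, and all bits sent in the sets $R_\psi$ are one. The ending is therefore available.

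Conditioning further on the received bits can only increase the probability of the event. Given those bits, the received tags are independent of it. ∎

**Register slots after the plan is abandoned.** For each admissible non-default letter $x$, we specify an event $A_x$, known to the encoder, of probability at least $\gamma/2$. The encoder sends $x$ with probability $\eta\mathbf 1_{A_x}/\Pr(A_x)$, and otherwise sends the default. By (9), it sends the default with probability at least $\frac12$ whatever has happened. The letter has law $\pi$.

In the first register slot, let $A_a$ be the event that $(a,b_0)$ is available. Lemma 7 gives $\Pr(A_a)\ge\gamma$.

In the second slot, let $A_b$ be the event that the first letter sent equals $\hat a$ and that $(\hat a,b)$ is available. There are three cases.

1. *A counter slot was unerased and $\hat a=a_0$.* Before the first register slot, $A_b$ had probability at least $\gamma/2$. An erasure leaves this probability unchanged, and receiving $a_0$ can only increase it.
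2. *A counter slot was unerased and $\hat a\ne a_0$.* Receiving $\hat a$ conditions the past on $A_{\hat a}$. By (8), that event contains the event that $(\hat a,b)$ is available. Hence $\Pr(A_b)\ge\gamma$.
3. *All counter slots were erased and the planned first letter was received.* An open ending is always available. A closed ending $(\hat a,b)$ is the planned one with probability at least $6^{-d}\geq\gamma$.

In every case, both the default $b_0$ and any letter sent on its event $A_b$ complete the frame legally.

**The invariants.** A nominal state in $G$ is the true state, so (I1) needs checking only when the nominal state is $*$.

Suppose the plan was abandoned before the last slot. The frame is then not silent, so (I2) does not apply. Before the last slot, the first register letter equals $\hat a$ with probability at least $\frac12$. If a non-default second letter is received, the ending sent is certainly the filled ending. Otherwise it is the filled ending with probability at least $\frac14$. So if the nominal state is $*$, the ending is open with probability at least $\frac14$. Each working state then has probability at least $3^{-d}/4\ge\gamma_0$.

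Suppose instead that the whole plan was sent, so that all counter slots and the first register slot were erased.

- If the last slot is erased, the working state has its planned law, with mean $v'$. This gives (I1) and (I2).
- If rank $0$ is received, the nominal state lies in $G$.
- If rank $1$ is received, then $u'$ is independent of $\sigma'$, so each state has probability at least $6^{-d}$.
- If rank $2$ is received, the state $u$ is uniform.

The invariants are preserved, so the procedure matches $\pi$. Lemma 4 gives $C^{\rm fb}_\epsilon=\rho$, and Theorem 3 is proved. ∎

### C. Finite-state policies

*Proof of Theorem 2.* Take $m=2$, $e=0$ and $F=(p_1-p_2)^2$. Theorem 3 gives equality on $(0,1)$. At the endpoints the erasures are deterministic, so equality holds there too.

Fix $\epsilon\in(0,1)$ and a finite-state policy with memory set $\mathcal M$. We may assume that it starts at a frame boundary, since conditioning on a bounded number of inputs and outputs changes $H(Y^n)$ by $O(1)$.

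Put $n_0=2^{|\mathcal M||G|}$ and $r=2n_0+2$. Given an output history, the policy continues as a mixture of finitely many continuations, one for each reachable pair of last frame and memory content. Suppose that such a mixture, after a non-silent output, is exact.

Run it with a silent pattern consisting of the reset frame and $k$ frames of mode $1$. Let $\mathcal A_k\subseteq\mathcal M\times G$ be the support of the resulting memory content and state. There are distinct $k,k'\le n_0$ with $\mathcal A_k=\mathcal A_{k'}$.

Extend both patterns by $k$ silent frames of mode $2$ and then one of mode $1$. Consider the slack of Lemma 5 in the last frame. Whether it vanishes almost surely depends only on the common support. However, its mean is zero for the first pattern and a positive multiple of $(k'-k)^2$ for the second. Since the slack is nonnegative, this is a contradiction.

Lemmas 3 and 6 now show that the rate of the policy is strictly below $\rho=C^{\rm fb}_\epsilon$. ∎

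## VII. Characterization of the Equality Sets

We use two published results.

- **Davis–Putnam–Robinson–Matiyasevich theorem [14].** For every recursively enumerable $\mathcal W\subseteq\mathbb N^4$, there is an integer polynomial $\Delta(p_0,\dots,p_m)$ such that $(p_0,\dots,p_3)\in\mathcal W$ if and only if $\Delta=0$ for some $p_4,\dots,p_m\in\mathbb N$.
- **Wilkie's theorem [15].** Every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

*Proof of Theorem 1.* Every equality set contains $0$ and $1$, where the erasures are deterministic. The quantity $c_n(s)$ is the maximum, over a finite-dimensional simplex, of an explicit function with a computable modulus of continuity in the policy and in $\epsilon$. By Lemma 1, we can therefore compute rational piecewise linear functions within $2^{-k}$ of $C^{\rm nc}_\epsilon-C^{\rm fb}_\epsilon$ on $[0,1]$.

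For every $k$, list the rational open intervals on whose intersection with $[0,1]$ the $k$th function exceeds $2^{-k}$. Within $[0,1]$, these cover exactly the complement of $\mathcal E(\mathcal S)$. Thus 1 implies 2.

For the converse, fix an effective numbering of programs. Let $\mathcal W$ consist of the tuples $(p_0,p_1,p_2,p_3)$ such that $p_1<p_2$, $p_3\ge1$, and program $p_0$ eventually prints $(p_1,p_2,p_3)$. With the corresponding $\Delta$, put
$$F=(p_3t-p_1)(p_3t-p_2)+(p_2-p_1)^2\Delta^2 .$$
This polynomial satisfies the assumptions of Theorem 3. Let $q_0$ be the size of its alphabet. In a larger alphabet, forbid the extra letters.

The first term of $F$ is at least $-(p_2-p_1)^2/4$, so $F\ge0$ at every integer point where $\Delta\ne0$. Where $\Delta=0$, we have $F<0$ exactly when $p_1/p_3<t<p_2/p_3$. Hence (3) fails if and only if $t$ lies in one of the intervals printed by program $e$.

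Let $E$ satisfy 2. The map $\epsilon\mapsto2^{1-\epsilon}$ is computable and strictly decreasing. From the intervals describing $E$, a program can therefore list rational intervals whose union is the image of $[0,1]\setminus E$. Let $e$ be the number of this program. Theorem 3 gives $\mathcal E(\mathcal S_{F,e})=E$. ∎

*Proof of Corollary 1.* Given a Turing machine, list the interval $(0,1)$ if and when it halts. The constraint from Theorem 1 has equality at the fixed $\epsilon$ exactly when the machine never halts.

For the second claim, list $(2^{-k-1},2^{-k})$ whenever machine $k$ halts. Equality holds at $\epsilon=3\cdot2^{-k-2}$ exactly when machine $k$ never halts. ∎

*Proof of Corollary 2.* Finite-parameter formulas are definable in the structure of Wilkie's theorem, and so is (2). If $C^{\rm fb}_\epsilon$ had such a formula, then $\mathcal E(\mathcal S)\cap(0,1)$ would be a finite union of points and intervals. For (4), this set is countably infinite. ∎

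## VIII. Conclusions

Over a sufficiently large fixed alphabet, the only restrictions on the equality set are those forced by computability and by the two deterministic endpoints. None of the three features of the $(1,\infty)$-RLL solution holds for all finite-type constraints: equality with the non-causal capacity, a finite-parameter formula, or an optimal finite-state policy.

The constraints constructed here are periodic, and we have not estimated $q_0$. The large alphabet is used so that a core letter and its pads are erased together. Whether Theorem 1 holds for binary constraints remains open.

## Appendix: Proof of Lemma 1

Let $c_n=\max_sc_n(s)$, attained at $s^*$. Join two words of $\mathcal V$ when the second arises from the first by appending a legal symbol and deleting the first symbol. This directed graph is strongly connected.

For a fixed message, an encoder is a strategy, and the output is in one-to-one correspondence with the erasure pattern. The information between message and output is thus the output entropy minus the erasure entropy. After the first $\mu$ symbols, divide time into blocks of length $n$, and reveal the current vertex to the decoder before each block. Given the past outputs and revealed vertices, the encoder acts in the next block as a policy. Fano's inequality and the chain rule give
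$$nC_\epsilon\le c_n+\log|\mathcal V|.$$

For the lower bound, note that $c_n$ is the capacity of the memoryless channel from strategies starting at $s^*$ to output blocks. The endpoints of all paths of length $n$ from $s^*$ lie in one cyclic class of the graph. They can therefore all be returned to $s^*$ by paths of one common length. This length is at most a constant $g$, independent of $n$, that is computable from powers of the adjacency matrix. Appending these paths and coding over many blocks gives
$$(n+g)C_\epsilon\ge c_n .$$

Finally, from any $s$ one can reach $s^*$ in at most $|\mathcal V|$ steps and then follow a truncation of the optimal policy. Each omitted symbol costs at most $\log|\mathcal X|$, so
$$c_n-|\mathcal V|\log|\mathcal X|\le c_n(s)\le c_n .$$
Since $C_\epsilon\le\log|\mathcal X|$, the three bounds prove the lemma. ∎
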